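# Absence of Closed-Form Flow Maps for Diffusion Models on Finite Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal velocity field of a diffusion or flow-matching model on a finite dataset is an explicit softmax average. This paper asks whether the flow of that field can also be written down. We show that the flow map has a closed form if and only if the data distribution is a product of one-dimensional distributions in some orthonormal basis. A closed form may use arbitrary analytic functions of one variable and may solve implicit equations. Three non-collinear data points therefore already rule out every such formula. The proof uses differential Galois theory. For data in dimension at least two that do not split into independent orthogonal factors, we compute the Galois groups of the variational equations of all orders. They are as large as conservation of probability permits. As consequences, finite neural networks cannot represent the flow map exactly, and almost every Gaussian mixture with at least three components in dimension at least two has no closed-form noise-to-data map.

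## 1 Introduction

Diffusion and flow-matching models generate samples by integrating an ordinary differential equation, the *probability flow* [13, 21, 23]. For a finite training set, the velocity that minimizes the training loss is known explicitly [8, 20]. Can the equation itself be solved? A formula for its *flow map* would be an exact one-step sampler. It would also give the exact target that consistency models [22] and flow-map models [3] are trained to approximate.

Formulas exist for Gaussian data, for data on a line, and for products of such data. For three points in the plane, we know of neither a formula nor a proof that none exists. The one-dimensional solution already involves a quantile function, so a meaningful impossibility result must allow special functions and implicit equations.

**Definition (informal, closed form).** A function has a closed form if it can be built in finitely many steps from polynomials and arbitrary analytic functions of one variable, by composing, differentiating, and solving nonsingular systems of equations.

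Our starting point is an idea that Park [17] applied to the training of a four-parameter network. A formula for a flow can be differentiated with respect to the initial point, and the result solves the *variational equation*. If the differential Galois group of that equation is large, the formula cannot exist.

Park linearizes along one explicit trajectory. For a general dataset no such trajectory is available, so we use the straight lines that trajectories approach as they collapse onto a training point. The other training points perturb these lines by terms that are Gaussian in time. Integrating the perturbations produces explicit vector fields, and these force the Galois groups to be large.

The results are the following.

- We determine the Galois groups of the variational equations of every order, for every indecomposable dataset in dimension $d\ge2$ (Theorem 1).
- For these datasets, the spatial derivatives of any $d-1$ coordinates of the flow map are algebraically independent. No coordinate can be obtained by quadratures in time (Theorem 2).
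- We classify all finite weighted datasets whose flow map has a closed form (Theorem 3). Corollaries 1 and 2 treat neural networks and general Gaussian mixtures.

## 2 Related Work

### 2.1 Galois obstructions to integrability

Morales-Ruiz, Ramis and Simó [15] obstruct Hamiltonian integrability through variational equations of all orders, and Ayoul and Zung [2] treat general vector fields. Malgrange [14] attaches a Galois groupoid to a nonlinear equation. Casale [4] computes it for the first Painlevé equation, and Casale and Weil [5] bound it from below using higher variational equations. Our use of jets and their rational invariants follows this line of work.

Several other ingredients are classical. Passing to the leading term of a first integral goes back to Ziglin [26]. Our iterated integrals are of Poincaré–Melnikov type [7]. Lemmas 6 and 7 use nonlinear analogues of the Stokes matrices and the exponential torus in Ramis's density theorem (see [19]). Counting derivatives to exclude superpositions is an argument of Hilbert and Ostrowski [16].

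### 2.2 Exact solutions for diffusion models

For Gaussian data the probability flow is linear and has been solved [9, 18, 25]. For Gaussian mixtures the velocity is still explicit [1], but Pierret and Galerne [18] note that they know no exact solution of the backward stochastic equation in that case. Gao et al. [6] study how well flow maps of mixtures can be approximated.

The flow map is also known as the Kim–Milman map [10]. Khrulkov et al. [9] conjectured that it is an optimal transport, and counterexamples appear in [12, 24]. Those examples exclude one particular description of the map. We know of no earlier result that excludes all closed forms for any data distribution.

## 3 Preliminaries

### 3.1 The probability flow

Let $\mu=\sum_{i=0}^{N-1}w_i\delta_{a_i}$ be a probability measure with distinct points $a_i\in\mathbb R^d$ and weights $w_i>0$. Let $\varphi$ be the standard Gaussian density.

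A diffusion or flow-matching model forms $y_t=\alpha_ta+\sigma_t\varepsilon$, with independent $a\sim\mu$ and $\varepsilon\sim\mathcal N(0,I)$, and moves points with velocity $\mathbb E[\dot y_t\mid y_t]$. The substitution $z=y/\sigma_t$, $s=\alpha_t/\sigma_t$ removes the schedule and gives

$$
\frac{dz}{ds}=m(s,z):=\frac{\sum_iw_ia_i\,\varphi(z-sa_i)}{\rho(s,z)},\qquad \rho(s,z):=\sum_iw_i\varphi(z-sa_i). \tag{1}
$$

The field $m$ is bounded and real analytic on $\mathbb R^{1+d}$. Hence the *flow map* $T(s,x)$, the solution with $T(0,x)=x$, is analytic on $\mathbb R^{1+d}$. So is its inverse $\Psi(s,\cdot)=T(s,\cdot)^{-1}$. The noise-to-data map of the mixture $\mu*\mathcal N(0,\sigma^2I)$ is $x\mapsto\sigma T(1/\sigma,x)$.

Write $X=\partial_s+m\cdot\nabla_z$. Conservation of probability reads

$$
X\rho=-\rho\operatorname{div}m. \tag{2}
$$

**Definition 1 (first integral).** A first integral is an analytic germ $H(s,z)$ at a real point with $XH=0$.

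The coordinates of $\Psi$ are first integrals. So are those of the consistency function $T(s_1,\Psi(s,z))$ for fixed $s_1$. Analytic first integrals thus always exist, and the question is whether they have formulas.

**Definition 2 (indecomposable, separable).** The measure $\mu$ *splits* along a subspace $V$ if the projections of $a\sim\mu$ onto $V$ and $V^\perp$ are independent. It is *indecomposable* if it splits along no nonzero proper subspace. It is *separable* if its coordinates in some orthonormal basis are independent.

Every $\mu$ is a product of indecomposable factors on orthogonal subspaces, and (1) decouples accordingly.

#### 3.1.1 Examples

**Example 1 (data on a line).** Let $d=1$ and let $\Phi$ be the standard normal distribution function. Then $\sum_iw_i\Phi(z-sa_i)$ is a first integral, so $T$ is determined by

$$
\sum_iw_i\Phi\big(T(s,x)-sa_i\big)=\Phi(x). \tag{3}
$$

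**Example 2 (separable data).** If $\mu$ is separable, (3) applies in each coordinate. The uniform measure on the vertices of a box is an instance.

**Example 3 (non-separable data).** A separable dataset of affine dimension $k$ has at least $2^k$ points. If no four data points form a rectangle, then $\mu$ is indecomposable within its affine hull. Weights matter too: the vertices of a square with non-product weights are indecomposable.

### 3.2 Closed forms

**Definition 3 (closed form).** For $k\ge1$, let $\mathcal F_k$ be the smallest class of holomorphic germs, in any number of variables, such that:

- it contains all polynomials and all germs in at most $k$ variables;
- it is closed under composition and partial differentiation;
- it contains the components of $y(x)$ whenever $F(x,y(x))=0$, the components of $F$ lie in $\mathcal F_k$, and $D_yF$ is invertible at the base point.

A real analytic map *has a closed form* if the germs of its components at some real point lie in $\mathcal F_1$.

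For a germ $f$, let $\delta_f(r)$ be the transcendence degree over $\mathbb Q$ of the family $\{\partial^\alpha f:|\alpha|\le r\}$.

**Lemma 1.** If $f\in\mathcal F_k$, then $\delta_f(r)=O(r^k)$.

The proof is in Appendix B.1. Integrals over time that depend on the initial point are covered by a second notion, close to the one used in [17].

**Definition 4 (Liouvillian in time).** Let $\mathcal C$ be the field of meromorphic germs in $x$. A germ $f(s,x)$ is Liouvillian in time if it lies in a finite tower of fields of meromorphic germs
$$\mathcal C(s)=L_0\subset\dots\subset L_n,\qquad L_{j+1}=L_j(\theta_j),$$
where each $\theta_j$ is algebraic over $L_j$, or $\partial_s\theta_j\in L_j$, or $\partial_s\theta_j/\theta_j\in L_j$.

### 3.3 Differential Galois theory

Let $K$ be a differential field of characteristic zero with algebraically closed field of constants $C$. A *Picard–Vessiot extension* of $K$ for a linear system is a differential field generated by a fundamental system of solutions and having no new constants. Its Galois group consists of its differential automorphisms over $K$.

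**Lemma 2 (standard; [19, Chapter 1], [11, Section II.1]).**

1. A Picard–Vessiot extension $P$ exists and is unique up to isomorphism over $K$.
2. Its Galois group $G$ is a linear algebraic group with $\dim G=\operatorname{trdeg}_KP$ and fixed field $K$. An intermediate differential field fixed only by the identity equals $P$.
3. If $P$ lies in a Liouvillian extension of $K$ without new constants, the identity component of $G$ is solvable.
4. The constants of any differential extension of $K$ are linearly disjoint from $K$ over $C$. For any field of constants $C'\supset C$, the constants of $\operatorname{Frac}(P\otimes_CC')$ are $C'$.

### 3.4 Variational equations of all orders

From now on, $K$ is the field generated over $\mathbb C(s,z)$ by the ratios $\varphi(z-sa_i)/\varphi(z-sa_0)$, with derivation $X$. It is closed under all partial derivatives. It contains the components of $m$ and of $\nabla_z\rho/\rho=sm-z$.

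Let $h=(h_1,\dots,h_d)$ be formal variables and let $\mathfrak m$ be the ideal they generate. An *$r$-jet* is a polynomial map in $h$ without constant term, taken modulo $\mathfrak m^{r+1}$. A scalar $r$-jet has
$$n_r=\binom{d+r}{d}-1$$
coefficients. Invertible $r$-jets with $d$ components form a group $D_r$ under composition, of dimension $dn_r$. Its Lie algebra $\mathfrak d_r$ consists of vector fields with terms of degrees $1,\dots,r$.

The jets with constant Jacobian form the subgroup

$$
\mathrm{CJ}_r=\{g\in D_r:\ \det Dg(h)\equiv\det Dg(0)\bmod\mathfrak m^r\}.
$$

It is connected, because $g(\lambda h)/\lambda$ joins $g$ to its linear part. Its Lie algebra consists of the fields with constant divergence, so its codimension is $n_{r-1}$.

**Definition 5 (variational equation).** Put
$$\mathcal D=X+\big(m(s,z+h)-m(s,z)\big)\cdot\nabla_h,$$
where $X$ acts on coefficients and $m(s,z+h)$ denotes the Taylor series. The variational equation of order $r$ is

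$$
\mathcal Du\equiv0\pmod{\mathfrak m^{r+1}}. \tag{VE$_r$}
$$

This is a linear system over $K$ for the $n_r$ coefficients of a scalar jet $u$.

For $r=1$ it is the adjoint of the usual variational equation. For any function $f$ we have

$$
\mathcal D[f(s,z+h)]=(Xf)(s,z+h). \tag{4}
$$

In particular, the jet $H(s,z+h)-H(s,z)$ of a first integral solves (VE$_r$).

Suppose the constants of $K$ are $\mathbb C$, and let $P$ be a Picard–Vessiot extension for (VE$_r$). The solutions span all scalar jets over $P$, so some $d$ of them form an invertible jet $\bar u$. Every jet is uniquely of the form $b\circ\bar u$, and $\mathcal D(b\circ\bar u)=(Xb)\circ\bar u$. Therefore

$$
b\circ\bar u\ \text{ is a solution}\iff b\text{ has constant coefficients}. \tag{5}
$$

It follows that $P=K(\bar u)$ and that each Galois automorphism sends $\bar u$ to $g\circ\bar u$ for some $g\in D_r(\mathbb C)$. These $g$ form an algebraic subgroup $G_r\subset D_r$, which we identify with the Galois group. Another choice of $\bar u$ conjugates it.

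## 4 Non-integrability of the probability flow

**Assumption 1.** $d\ge2$ and $\mu$ is indecomposable.

**Theorem 1.** Under Assumption 1, the constants of $K$ are $\mathbb C$, and $G_r$ is conjugate to $\mathrm{CJ}_r$ for every $r\ge1$. In particular, $G_1=GL_d(\mathbb C)$.

*Proof.* Conservation of probability bounds $G_r$ from above (Lemma 3). A smaller group would have additional rational invariants (Lemma 4). We expand these invariants around one training point (Lemma 5), show that their leading terms have explicit symmetries (Lemma 6), and count the functions with those symmetries (Lemma 7). The lemmas are proved in Appendix B.

**Lemma 3.** If the constants of $K$ are $\mathbb C$, then $\bar u$ can be chosen so that $G_r\subset\mathrm{CJ}_r$.

Now let $u$ be a jet with $d$ components and indeterminate coefficients. A local diffeomorphism $\chi$ of $z$-space acts on pairs by
$$(z,u)\mapsto\big(\chi(z),\,u\circ(j_z\chi)^{-1}\big),$$
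where $j_z\chi$ is the jet of $\chi(z+h)-\chi(z)$. A vector field $Y(z)$ therefore has a *prolongation* $\widehat Y$, given by

$$
\widehat Yz=Y(z),\qquad \widehat Yu\equiv-\big(Y(z+h)-Y(z)\big)\cdot\nabla_hu .
$$

Prolongation is linear in $Y$, and commuting fields have commuting prolongations. Let $\mathcal I_r$ be the field of constants of the derivation $\partial_s+\widehat m$ on $K(u)$.

**Lemma 4.** If the constants of $K$ are $\mathbb C$, then $\operatorname{trdeg}_{\mathbb C}\mathcal I_r\ge\dim D_r-\dim G_r$.

Replacing $z$ by $z-sa_0$, we may assume $a_0=0$. The straight trajectories of the one-point dataset $\{a_0\}$ are then the lines $z=\text{const}$. For $\gamma=(v,c)\in\mathbb R^d\times\mathbb R$, put

$$
e_\gamma=\exp\big(s\,v\cdot z-cs^2/2\big).
$$

Let $\Gamma$ be the group and $\Gamma_+$ the semigroup generated by $\gamma_i=(a_i,|a_i|^2)$, $i\ge1$. Every element of $\Gamma_+$ has $c>0$. The field $K$ is generated over $\mathbb C(s,z)$ by the $e_\gamma$ with $\gamma\in\Gamma$. These are linearly independent over $\mathbb C(s,z,u)$, since their exponents differ by nonconstant polynomials.

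Choose a small generic $\nu\in\mathbb R^d$, so that $\omega(v,c)=c+\nu\cdot v$ is injective on $\Gamma$ and positive on $\Gamma_+$. Consider formal sums $\sum_\gamma f_\gamma e_\gamma$, with $f_\gamma\in\mathbb C(s,z,u)$, that have finitely many terms below any given value of $\omega$. They form a field containing $K(u)$, on which partial derivatives act termwise. Define numbers $\beta_\gamma$ by

$$
\log\Big(1+\sum_{i\ge1}\frac{w_i}{w_0}e_{\gamma_i}\Big)=\sum_{\gamma\in\Gamma_+}\beta_\gamma e_\gamma .
\quad\text{Then}\quad
m=\sum_{\gamma=(v,c)\in\Gamma_+}\beta_\gamma e_\gamma\,v. \tag{6}
$$

**Lemma 5.** Every $F\in\mathcal I_r$ has the form
$$F=f_0+\sum_{\gamma\in\Gamma_+}f_\gamma e_\gamma,\qquad f_0\in\mathbb C(z,u),\quad f_\gamma\in\mathbb C(z,u)[s].$$
The map $F\mapsto f_0$ is an embedding of fields over $\mathbb C$.

For a real unit vector $v$ and $\kappa>0$, define

$$
Y_{v,\kappa}(z)=e^{\kappa(v\cdot z)^2/2}\,v .
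$$

**Lemma 6.** Suppose $\mu$ does not split along $V$. Then there are a unit vector $v\notin V\cup V^\perp$ and $\kappa>0$ such that $\widehat Y_{v,\kappa}f_0=0$ for all $F\in\mathcal I_r$.

Apply Lemma 6 to any line to obtain $(v_1,\kappa_1)$. For $j<d$, apply it to $V_j=\operatorname{span}(v_1,\dots,v_j)$ to obtain $(v_{j+1},\kappa_{j+1})$. This gives a basis with

$$
v_{j+1}\notin V_j\cup V_j^\perp\qquad(1\le j<d), \tag{7}
$$

and every $f_0$ is annihilated by all the fields $\widehat Y_{v_j,\kappa_j}$.

If $F\in K$ and $XF=0$, then $f_0$ depends only on $z$ and has zero derivative along a basis. So $f_0\in\mathbb C$, and $F\in\mathbb C$ by Lemma 5. This proves the first assertion.

**Lemma 7.** Let $d\ge2$, let the unit vectors $v_1,\dots,v_d$ satisfy (7), and let $\kappa_j>0$. The elements of $\mathbb C(z,u)$ annihilated by all $\widehat Y_{v_j,\kappa_j}$ form a field of transcendence degree at most $n_{r-1}$ over $\mathbb C$.

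Lemmas 4–7 give $\dim D_r-\dim G_r\le n_{r-1}$. Since $\mathrm{CJ}_r$ is connected and has codimension $n_{r-1}$, the inclusion in Lemma 3 is an equality. ∎

## 5 Absence of a closed form for the flow map

We first translate the size of the Galois groups into a statement about the actual flow.

**Theorem 2.** Under Assumption 1, each of the following families is algebraically independent over $\mathbb C$.

1. The derivatives $\partial_z^\alpha H$, $|\alpha|\ge1$, of any nonconstant first integral $H$.
2. The derivatives $\partial_x^\alpha(LT)_j$, $|\alpha|\ge1$, $1\le j\le k$, for any surjective linear map $L:\mathbb R^d\to\mathbb R^k$ with $k<d$.
3. The $d^2$ entries of $D_xT$.

Moreover, for $\ell\in\mathbb R^d\setminus\{0\}$, the function $\ell\cdot T$ is not Liouvillian in time at any real point.

The restriction $k<d$ is necessary. Logarithmic differentiation of $\rho(s,T)\det D_xT=\varphi(x)$ shows that the derivatives of all $d$ coordinates are dependent.

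*Proof.* Work in an algebraic closure of the field of meromorphic germs at a real point. In the coordinates $(s,x)$ we have $X=\partial_s$, so the constants form an algebraic closure $\bar{\mathcal C}$ of $\mathcal C$. Put $K'=K\bar{\mathcal C}$.

The jet $\psi=\Psi(s,z+h)-\Psi(s,z)$ is invertible, and its components solve (VE$_r$). Hence $K'(\psi)$ is a Picard–Vessiot extension of $K'$. By Lemma 2(4), so is $P'=\operatorname{Frac}(P\otimes_{\mathbb C}\bar{\mathcal C})$. We identify the two by uniqueness.

Choose $\bar u$ so that $G_r=\mathrm{CJ}_r$. Each automorphism $\bar u\mapsto g\circ\bar u$, with $g\in\mathrm{CJ}_r(\mathbb C)$, extends to $P'$ and fixes $K'$. By (5), $\psi=g_0\circ\bar u$ for some $g_0\in D_r(\bar{\mathcal C})$.

For part 1, write the jet of $H$ as $b\circ\bar u$ with $b$ constant. Its linear part is nonzero, since $\nabla_zH=0$ and $XH=0$ would make $H$ constant. Suppose a polynomial $Q$ over $K'$ vanishes on the coefficients of this jet. Applying the automorphisms gives
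$$Q(b\circ g\circ\bar u)=0\qquad\text{for all }g\in\mathrm{CJ}_r(\mathbb C).$$
By Zariski density, this holds for all $g\in\mathrm{CJ}_r(P')$. By Lemma 10 in Appendix A, the argument of $Q$ then runs through every scalar jet with nonzero linear part. Thus $Q=0$.

For part 2, the jet of $T$ in $x$ is $\psi^{-1}$. The automorphisms send the jet of $LT$ to $L\circ\bar u^{-1}\circ g^{-1}\circ g_0^{-1}$, and Lemma 10 applies in the same way. For part 3, take $r=1$ and $L=I$, and use $\mathrm{CJ}_1=GL_d$. In all three cases we have proved independence over $K'$.

For the last assertion, we check that the field of germs Liouvillian in time is closed under $\partial=\partial/\partial x_j$. This follows by induction on the tower. For an algebraic generator $\theta$, differentiate its minimal polynomial. For the other generators, use
$$\partial_s(\partial\theta)=\partial(\partial_s\theta),\qquad \partial_s(\partial\theta/\theta)=\partial(\partial_s\theta/\theta).$$

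If $\ell\cdot T$ were Liouvillian in time, the row $\ell^\top D_xT$ would therefore lie in a Liouvillian extension of $K'$ without new constants. Take $r=1$. The Galois group of $P'/K'$ is $GL_d(\bar{\mathcal C})$, acting on $D_xT$ by right multiplication. The entries of the row are linearly independent over $\bar{\mathcal C}$, so only the identity fixes the row. By Lemma 2(2), it generates $P'$ as a differential field. Lemma 2(3) would then make $GL_d$ solvable, which is false for $d\ge2$. ∎

The classification follows, with no assumption on the dataset.

**Theorem 3.** For any finitely supported probability measure $\mu$ on $\mathbb R^d$, the following are equivalent.

- **(a)** $\mu$ is separable.
- **(b)** The flow map $T(s,x)$ has a closed form.
- **(c)** At some real point there are first integrals $H_1,\dots,H_d\in\mathcal F_1$ with $\det D_zH\ne0$.
- **(d)** The map $T(s,\cdot)$ has a closed form for uncountably many $s>0$.
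- **(e)** The map $T(s,\cdot)$ is the optimal transport for the quadratic cost from $\varphi$ to $\rho(s,\cdot)$ for uncountably many $s>0$.

*Proof.* If (a) holds, Examples 1 and 2 give (b), (c) and (d). In suitable orthonormal coordinates, $T(s,\cdot)$ acts by an increasing function on each coordinate. It is thus the gradient of a convex function, and Brenier's theorem gives (e).

Suppose (a) fails. Then $\mu$ has an indecomposable factor on a subspace $V$ of dimension $k\ge2$, and the $V$-component of $T$ is the flow map of that factor. Let $f$ be one of its coordinates. Theorem 2 gives
$$\delta_f(r)\ge\binom{k+r}{k}-1,$$
so (b) fails by Lemma 1.

Suppose (c) holds at $(s_1,z_1)$. Solving $H(s_1,y)=H(s,z)$ for $y$ gives a closed form for $y=T(s_1,\Psi(s,z))$. A $V$-coordinate of $y$ is a nonconstant first integral of the factor. This contradicts Theorem 2(1) and Lemma 1.

For each nonzero integer polynomial $Q$, the analytic function $Q\big((\partial_x^\alpha f)_{|\alpha|\ge1}\big)$ of $(s,x)$ is not identically zero. It therefore vanishes identically in $x$ only for a discrete set of $s$. There are countably many such $Q$. Hence

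$$
\text{for all but countably many }s,\text{ the }\partial_x^\alpha f(s,\cdot),\ |\alpha|\ge1,\text{ are algebraically independent over }\mathbb Q, \tag{8}
$$

where the derivatives are taken along $V$. By analyticity, the same holds for their germs at every point. Lemma 1 excludes (d).

Finally, by Theorem 2(3) and the same argument, $D_xT(s,\cdot)$ is everywhere symmetric only for a discrete set of $s$. An optimal map is a gradient, so (e) fails. ∎

**Corollary 1 (no exact distillation).** Suppose $\mu$ has an indecomposable factor of dimension $k\ge2$. For all but countably many $\sigma>0$, the noise-to-data map of $\mu*\mathcal N(0,\sigma^2I)$ has a component that belongs to $\mathcal F_{k-1}$ at no real point. In particular, the map agrees on no open set with a finite network built from arithmetic operations and univariate nonlinearities that are analytic outside a finite set.

*Proof.* The first claim follows from (8) and Lemma 1. For the second, go through the units of the network in order. Shrink the open set so that the input of each nonlinearity is constant or avoids the exceptional points. On the remaining open set, the network belongs to $\mathcal F_1$. ∎

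This includes networks of any finite depth with ReLU, GELU, softmax attention and normalization layers.

**Corollary 2 (general Gaussian mixtures).** Let $d\ge2$ and $N\ge3$. For Lebesgue-almost every mixture $\sum_{i=0}^{N-1}w_i\mathcal N(a_i,\Sigma_i)$ with $\Sigma_i\succ0$, the noise-to-data map of the probability flow has no closed form.

*Proof.* Use the schedule $(\alpha_t,\sigma_t)=(\sin t,\cos t)$ on $[0,\pi/2]$, and put $C_i=\cos^2t\,I+\sin^2t\,\Sigma_i$. The velocity is the posterior average of the affine fields
$$\cos t\;a_i+\tfrac12\dot C_iC_i^{-1}(y-\sin t\;a_i).$$
It is analytic in all variables and parameters, and grows at most linearly in $y$. So the first coordinate $f$ of the noise-to-data map is jointly analytic in $x$ and the parameters, which range over a connected open set.

Take means with exactly three non-collinear values in the first coordinate plane, and $\Sigma_i=\sigma^2I$. By (8), $\sigma$ can be chosen so that the derivatives of $f$ in $x_1,x_2$ of positive order are algebraically independent over $\mathbb Q$. Each nonzero integer polynomial relation among these derivatives thus holds only on a null set of parameters. Outside the countable union of these sets, $\delta_f(r)\ge\binom{r+2}{2}-1$ for all $r$. Lemma 1 applies. ∎

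## 6 Discussion

These results concern exact representation. They give no lower bound on the cost of approximating a flow map. They also concern positive noise levels, and say nothing about formulas for the boundaries of the regions that collapse onto each training point.

Two questions remain. First, the statements at a fixed noise level allow a countable exceptional set, which we have not shown to be empty. The equivalence of (a), (b) and (c) in Theorem 3 has no exceptions. Second, for general covariances we have an almost-everywhere result, and it leaves out mixtures of two components. A full classification would contain further solvable cases, since the flow of a mixture of concentric isotropic Gaussians reduces to one equation for the radius.

## 7 Conclusion

The probability flow of a finite dataset has a closed form exactly when it separates into one-dimensional flows along orthogonal axes. On any indecomposable factor of higher dimension, the Galois groups of the variational equations consist of all jets with constant Jacobian. The flow map then has more independent derivatives than any finite formula in functions of fewer variables can supply.

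## Appendix A. Technical lemmas

**Lemma 8.** If real unit vectors $v_1,\dots,v_d$ satisfy (7), the matrices $v_jv_j^\top$ generate the complex Lie algebra $\mathfrak{gl}_d$.

*Proof.* We show by induction that the generated algebra contains $\mathfrak{gl}(V_j)$, extended by zero on $V_j^\perp$. This is clear for $j=1$.

Write $v_{j+1}=a+b$ with $a\in V_j$ and $b\in V_j^\perp$, both nonzero. Let $\Pi\in\mathfrak{gl}(V_j)$ be the projection onto $V_j$. The components of $v_{j+1}v_{j+1}^\top$ in the eigenspaces of $\operatorname{ad}\Pi$ are $ab^\top$, $ba^\top$ and $aa^\top+bb^\top$. All three lie in the algebra, and hence so does $bb^\top$. Brackets with $\mathfrak{gl}(V_j)$ give $a'b^\top$ and $ba'^\top$ for every $a'\in V_j$. Together with $\mathfrak{gl}(V_j)$, these span $\mathfrak{gl}(V_{j+1})$. ∎

**Lemma 9.** Let $d,r\ge2$, and let $\mathfrak h\subset\mathfrak d_r$ be a Lie subalgebra whose linear parts fill $\mathfrak{gl}_d$. Suppose some element of $\mathfrak h$ has zero linear part and a nonzero divergence-free quadratic part. Then $\operatorname{codim}\mathfrak h\le n_{r-1}$.

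*Proof.* Let $\mathfrak h^j$ consist of the degree-$j$ parts of the elements of $\mathfrak h$ with no lower-degree terms. Then $\mathfrak h^1=\mathfrak{gl}_d$, and $[\mathfrak h^i,\mathfrak h^j]\subset\mathfrak h^{i+j-1}$ whenever $i+j-1\le r$.

By Pieri's rule, the homogeneous vector fields of degree $j$ form a sum of two irreducible $\mathfrak{gl}_d$-modules. One of them is the space $\mathfrak s^j$ of divergence-free fields. Thus $\mathfrak h^2\supset\mathfrak s^2$. The bracket

$$
[h_1^2\partial_2,\ h_2^j\partial_1]=jh_1^2h_2^{j-1}\partial_1-2h_1h_2^j\partial_2
$$

is a nonzero element of $\mathfrak s^{j+1}$. By induction, $\mathfrak h^j\supset\mathfrak s^j$ for $2\le j\le r$. The codimension of $\mathfrak s^j$ is the number of monomials of degree $j-1$, and these numbers sum to $n_{r-1}$. ∎

**Lemma 10.** Let $k<d$. Over any field of characteristic zero, $\mathrm{CJ}_r$ acts transitively, by composition on the right, on the jets with $k$ components whose linear part has rank $k$.

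*Proof.* It suffices to extend such a jet to an element of $\mathrm{CJ}_r$. First extend it to some $b\in D_r$. Put

$$
g(y)=\Big(y_1,\dots,y_{d-1},\ \int_0^{y_d}\det D(b^{-1})(y_1,\dots,y_{d-1},t)\,dt\Big).
$$

Then $g\circ b$ has Jacobian $1$ modulo $\mathfrak m^r$ and the same first $d-1$ components as $b$. ∎

## Appendix B. Proofs of lemmas

### B.1 Proof of Lemma 1

A polynomial has finitely many nonzero derivatives. A germ in at most $k$ variables has $O(r^k)$ derivatives of order at most $r$. Also $\delta_{\partial f}(r)\le\delta_f(r+1)$.

Substitution preserves polynomial relations. So the germs $(\partial^\alpha f)\circ g$, $|\alpha|\le r$, have transcendence degree at most $\delta_f(r)$, and the chain rule gives
$$\delta_{f\circ g}(r)\le\delta_f(r)+\sum_j\delta_{g_j}(r).$$

If $F(x,y(x))=0$ with $D_yF$ invertible, the derivatives of $y$ of orders $1,\dots,r$ are rational functions over $\mathbb Q$ of the germs $(\partial^\alpha F_j)(x,y(x))$, $|\alpha|\le r$. Hence $\delta_{y_i}(r)\le1+\sum_j\delta_{F_j}(r)$. Induction on the construction of $f$ finishes the proof. ∎

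### B.2 Proof of Lemma 3

Put $J(h)=\det D_h\bar u(h)$ and $R(h)=\rho(s,z+h)/\rho(s,z)\in K[[h]]$. Differentiating (VE$_r$) in $h$ gives

$$
\mathcal DJ\equiv-(\operatorname{div}m)(s,z+h)\,J\pmod{\mathfrak m^r}.
$$

By this identity, (2) and (4), both $J/J(0)$ and $R$ satisfy

$$
\mathcal Dq\equiv\big((\operatorname{div}m)(s,z)-(\operatorname{div}m)(s,z+h)\big)q\pmod{\mathfrak m^r}.
$$

Their ratio is annihilated by $\mathcal D$ and has constant term $1$. By (5) at order $r-1$, we get $RJ(0)/J\equiv1+b\circ\bar u$, where $b$ has complex coefficients and $b(0)=0$.

Integrating in the last variable gives $g_0\in D_r(\mathbb C)$ with $\det Dg_0\equiv1+b$. After replacing $\bar u$ by $g_0\circ\bar u$, we have $J\equiv RJ(0)$. A Galois automorphism $\bar u\mapsto g\circ\bar u$ fixes $R$. Hence $\det Dg(\bar u(h))\equiv\det Dg(0)$, which means $g\in\mathrm{CJ}_r$. ∎

### B.3 Proof of Lemma 4

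Extend the derivation to $P(u)$ so that the components of $u$ solve (VE$_r$). On $K(u)$ this derivation is $\partial_s+\widehat m$. By (5), the coefficients of $b=u\circ\bar u^{-1}$ are constants. They are algebraically independent over $P$, because $P(b)=P(u)$.

Let the Galois group act on $P(u)$, fixing $u$. The element $g$ sends $b$ to $b\circ g^{-1}$. Every rational function on $D_r/G_r$, evaluated at $b$, is therefore a constant fixed by the group.

The fixed field of $P(u)$ is $K(u)$. Indeed, write a fixed element as a reduced fraction with one coefficient of the denominator equal to $1$. All its coefficients are then fixed, so they lie in $K$.

Thus $\mathcal I_r$ contains a copy of $\mathbb C(D_r/G_r)$, which has transcendence degree $\dim D_r-\dim G_r$. ∎

### B.4 Proof of Lemma 5

For $\gamma=(v,c)\in\Gamma_+$, let $W_\gamma(s)$ be the prolongation of $\beta_\gamma e_\gamma v$. It equals $e_\gamma$ times a vector field with coefficients in $\mathbb C[s,z,u]$.

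Expand $F\ne0$ as $\sum_\gamma F_\gamma$, with $F_\gamma=f_\gamma e_\gamma$. By (6), the equation $(\partial_s+\widehat m)F=0$ reads

$$
\partial_sF_\gamma=-\sum_{\gamma'\in\Gamma_+}W_{\gamma'}F_{\gamma-\gamma'} . \tag{9}
$$

If $\gamma=(v,c)\ne0$ and $\partial_sF_\gamma=0$, then $f_\gamma=0$. Otherwise $\partial_sf_\gamma/f_\gamma=cs-v\cdot z$ would be a nonzero polynomial in $s$, whereas the logarithmic derivative of a rational function vanishes at $s=\infty$.

Suppose the support of $F$ has an element outside $\Gamma_+\cup\{0\}$, and let $\gamma$ be the one with least $\omega$. Each $\gamma-\gamma'$ in (9) also lies outside $\Gamma_+\cup\{0\}$ and has smaller $\omega$. The right side of (9) therefore vanishes, a contradiction.

The right side also vanishes at the least element of the whole support. That element must be $0$, so $f_0\ne0$ and $\partial_sf_0=0$. All other terms have positive $\omega$. Hence $F\mapsto f_0$ is an injective homomorphism.

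Finally, use induction on $\omega(\gamma)$. Equation (9) gives
$$\partial_sf_\gamma+(v\cdot z-cs)f_\gamma\in\mathbb C(z,u)[s].$$
A finite pole of $f_\gamma$ in $s$ would produce a pole of higher order on the left. So $f_\gamma$ is a polynomial in $s$. ∎

### B.5 Proof of Lemma 6

Call $\gamma=(v,c)\in\Gamma_+$ *mixed* if $\beta_\gamma\ne0$ and $v\notin V\cup V^\perp$.

*Step 1: a mixed index exists.* Fix a large real $s$. For $z$ in the real unit ball, the logarithmic series in (6) converges absolutely. If no index is mixed, its sum is a function of $z_V$ plus a function of $z_{V^\perp}$. By analyticity, the same holds for
$$\log\sum_iw_ie^{-s^2|a_i|^2/2}e^{s\,a_i\cdot z}$$
on all of $\mathbb R^d$. The Laplace transform of the measure $e^{-s^2|a|^2/2}\mu(da)$ then factorizes, so this measure is a product on $V\oplus V^\perp$. The function $e^{s^2|a|^2/2}$ factorizes as well. Thus $\mu$ splits along $V$, contrary to hypothesis.

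Let $\gamma_*=(v_*,c_*)$ be the mixed index with least $\omega$.

*Step 2: integration over the real $s$-axis.* Let $F\in\mathcal I_r$ and $\gamma\in\Gamma_+$. By Lemma 5, $F_\gamma$ is a polynomial in $s$ times a Gaussian. It tends to zero as $s\to\pm\infty$, locally uniformly in $(z,u)$ away from the poles of its coefficients. Integrating (9) from $+\infty$ and iterating gives

$$
F_\gamma(s)=U_\gamma(s)f_0,\qquad
U_\gamma(s)=\sum_{n\ge1}\ \sum_{\substack{\gamma^1+\dots+\gamma^n=\gamma\\ \gamma^j\in\Gamma_+}}\ \int_{s<s_1<\dots<s_n}W_{\gamma^1}(s_1)\cdots W_{\gamma^n}(s_n)\,ds_1\cdots ds_n .
$$

The sums are finite. The coefficients of each integrand are polynomials times Gaussians in $s_1,\dots,s_n$, which justifies differentiation under the integral. Thus $U_\gamma:=U_\gamma(-\infty)$ is a differential operator in $(z,u)$ with entire coefficients, and $U_\gamma f_0=0$.

Introduce central symbols $t^\gamma$ with $t^\gamma t^{\gamma'}=t^{\gamma+\gamma'}$, and put $U=1+\sum_\gamma U_\gamma t^\gamma$. Then $(U-1)f_0=0$. Since $\log U$ is a power series in $U-1$ without constant term,

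$$
(\log U)f_0=0. \tag{10}
$$

*Step 3: the coefficient at $\gamma_*$.* Define $U'$ like $U$, using only the fields $W_\gamma$ with $v\in V$. Define $U''$ using only those with $v\in V^\perp$. Indices with $v=0$ have $W_\gamma=0$ and play no role.

A field of the first kind points along $V$ and depends only on $z_V$. The same holds for the second kind with $V^\perp$. Fields of different kinds therefore commute, even at different times. Hence $U'$ and $U''$ commute, and the time-ordered series formed from both kinds together is $U'U''$.

Every remaining term of $U$ contains a mixed index. By the minimality of $\gamma_*$,

$$
U=U'U''+t^{\gamma_*}\int_{\mathbb R}W_{\gamma_*}(s)\,ds+\cdots,
$$

where the omitted terms have $\omega>\omega(\gamma_*)$. Taking logarithms gives

$$
\log U=\log U'+\log U''+t^{\gamma_*}\int_{\mathbb R}W_{\gamma_*}(s)\,ds+\cdots .
$$

The series $\log U'$ is supported in $V\times\mathbb R$, and $\log U''$ in $V^\perp\times\mathbb R$. Neither has a term at $\gamma_*$. By (10), $f_0$ is annihilated by $\int_{\mathbb R}W_{\gamma_*}\,ds$. This is the prolongation of

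$$
\beta_{\gamma_*}v_*\int_{\mathbb R}e^{s\,v_*\cdot z-c_*s^2/2}\,ds
=\beta_{\gamma_*}\sqrt{2\pi/c_*}\;e^{(v_*\cdot z)^2/(2c_*)}\,v_* .
$$

Take $v=v_*/|v_*|$ and $\kappa=|v_*|^2/c_*$. Neither depends on $F$. ∎

### B.6 Proof of Lemma 7

*Step 1: each field gives a symmetry that fixes $z$.* Let $f\in\mathbb C(z,u)$ satisfy $\widehat Y_{v,\kappa}f=0$. Write $z=\xi v+z_\perp$ and $h=\eta v+h_\perp$. The map
$$\Lambda(z)=\Big(\int_0^\xi e^{-\kappa t^2/2}\,dt\Big)v+z_\perp$$
conjugates the flow of $Y_{v,\kappa}$ to translation along $v$. Hence $u\circ(j_z\Lambda)^{-1}$ is constant along the orbits of $\widehat Y_{v,\kappa}$.

Let $\Delta_\lambda$ be the linear map that multiplies the $v$-coordinate by $\lambda$. Then $j_z\Lambda=\Delta_\lambda\circ\chi_\xi$ with $\lambda=e^{-\kappa\xi^2/2}$, where

$$
\chi_\xi(h)=\zeta v+h_\perp,\qquad
\zeta=\int_0^\eta e^{-\kappa\xi t-\kappa t^2/2}\,dt=\eta-\tfrac12\kappa\xi\eta^2+\cdots .
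$$

The coefficients of $\chi_\xi$ are polynomials in $\xi$. For generic $z_\perp$ and $b\in D_r$, the rational function

$$
(\xi,\lambda)\mapsto f\big(\xi v+z_\perp,\ b\circ\Delta_\lambda\circ\chi_\xi\big)
$$

is constant on the curve $\lambda=e^{-\kappa\xi^2/2}$. This curve is Zariski dense in the plane, so the function is constant.

It follows that $f(z,\cdot)$ is invariant under $u\mapsto u\circ\chi_\xi^{-1}\circ\Delta_\lambda\circ\chi_\xi$ for every $\lambda\ne0$. The generator of this one-parameter subgroup is

$$
E=\zeta\partial_\zeta=\big(\eta+\tfrac12\kappa\xi\eta^2+\cdots\big)v\ \in\mathfrak d_r . \tag{11}
$$

*Step 2: the algebra of these symmetries.* Take algebraically independent $f_1,\dots,f_q$ annihilated by all $\widehat Y_{v_j,\kappa_j}$, and fix a generic $z$. Let $\mathfrak h\subset\mathfrak d_r$ be the Lie algebra of the group of jets $g$ such that $f_i(z,u\circ g)=f_i(z,u)$ for all $i$.

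By Step 1, $\mathfrak h$ contains the fields $E_j$ given by (11) with $\xi_j=v_j\cdot z$ and $\eta_j=v_j\cdot h$. Their linear parts are $v_jv_j^\top$. By Lemma 8, the linear parts of $\mathfrak h$ fill $\mathfrak{gl}_d$. For $r=1$ this gives $\operatorname{codim}\mathfrak h=0=n_0$.

Let $r\ge2$. Write $v_2=\theta v_1+p$ with $p\perp v_1$. By (7), $\theta\ne0$ and $p\ne0$. Use the coordinates $(\zeta,h_\perp)$ attached to $v_1$, in which $E_1=\zeta\partial_\zeta$.

On fields of degrees one and two, $\operatorname{ad}E_1$ is diagonalizable with eigenvalues in $\{-1,0,1,2\}$. The eigenvalue $2$ occurs exactly for $\zeta^2$ times a vector orthogonal to $v_1$.

The part of $E_2$ orthogonal to $v_1$ is $(\eta_2+\frac12\kappa_2\xi_2\eta_2^2+\cdots)p$. On $h_\perp=0$ we have
$$\eta_2=\theta\eta_1=\theta\big(\zeta+\tfrac12\kappa_1\xi_1\zeta^2+\cdots\big).$$
Projecting onto the eigenvalue $2$ gives

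$$
\tfrac16\big((\operatorname{ad}E_1)^3-\operatorname{ad}E_1\big)E_2
\equiv\tfrac\theta2\,(\kappa_1\xi_1+\theta\kappa_2\xi_2)\,(v_1\cdot h)^2\,p\pmod{\mathfrak m^3}.
$$

The scalar factor is nonzero for generic $z$, since $v_1$ and $v_2$ are independent. The field $(v_1\cdot h)^2p$ is divergence-free, since $p\perp v_1$. Lemma 9 gives $\operatorname{codim}\mathfrak h\le n_{r-1}$.

*Step 3: counting.* At a generic point $(z,u)$, the differentials $df_1,\dots,df_q$ are linearly independent. They vanish on the $d$ vectors $\widehat Y_{v_j,\kappa_j}$, whose $z$-components are independent. They also vanish on the tangent vectors generated by $\mathfrak h$. These have zero $z$-component and span a space of dimension $\dim\mathfrak h$, because $D_r$ acts freely on invertible jets. Therefore

$$
q\le(d+\dim D_r)-(d+\dim\mathfrak h)\le n_{r-1}.\qquad∎
$$
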